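# Loss of weak order for confined Hamiltonian and low-friction Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leimkuhler, Sharma and Tretyakov found that noise can raise the weak order of splitting integrators with elastic wall collisions from one to two. They suggested that a random initial condition has the same effect on Hamiltonian dynamics. We show that this fails in general. We construct a bounded convex planar domain with $C^\infty$ boundary, and a smooth potential, with the following property: for Baire generic smooth initial densities and test functions, the weak error of the collisional Störmer–Verlet method at time one is not $O(h^r)$ for any $r>0$. The same holds for the corresponding Langevin schemes when the friction satisfies $\gamma\le h^{2+\delta}$ with $\delta>0$. The exponent $2$ is sharp: in every smooth bounded domain, with Gaussian increments and smooth compactly supported data, the error is bounded by a fixed power of $h^2/\gamma$. At zero friction, every method based on finitely many evaluations of the potential also fails to have a positive order, for some smooth potential on our domain.

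## 1 Introduction

Numerical integration of Langevin dynamics with reflecting walls is used in molecular simulation and in constrained sampling. In this article we ask how much noise such integrators need in order to have an order of convergence.

Let $G\subset\mathbb R^d$ be a bounded domain with outward unit normal $n_G$. At unit temperature, confined Langevin dynamics is

$$
dQ=P\,dt,\qquad dP=-\nabla U(Q)\,dt-\gamma P\,dt+\sigma\,dW+d\mathcal R,\qquad \sigma=\sqrt{2\gamma}. \tag{ECLD}
$$

The jump process $\mathcal R$ replaces $P$ by $P-2(P\cdot n_G)n_G$ whenever $Q$ reaches $\partial G$. For $\gamma=0$ this is Hamiltonian dynamics with elastic collisions.

### 1.1 Motivation and related work

**Collisional integrators.** A Störmer–Verlet step which meets the wall after a fraction $\theta$ of its duration $h$ makes a momentum error proportional to $h(1-2\theta)$ [11]; see also [5]. The method is therefore of first order. Leimkuhler, Sharma and Tretyakov [12] observed that noise averages this error out. For fixed $\gamma>0$, under regularity assumptions on the Kolmogorov equation, they proved weak order one for an Euler-type scheme. They also justified weak order two for a symmetric splitting in a half-space. The regularity question is studied in [17], and convergence to equilibrium in [6].

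**Random initial data.** In [12, Section 4.3.1 and Appendix A] it is suggested that second order persists at $\gamma=0$ if the initial condition is random. An experiment in a square supports this, and the question is left open. A related question is whether the error bounds can be made uniform as $\gamma\to0$.

**Slow convergence with smooth coefficients.** Hairer, Hutzenthaler and Jentzen [9] constructed an SDE with smooth bounded coefficients for which the Euler scheme has no polynomial weak rate. Müller-Gronbach and Yaroslavtseva [16] obtained worst-case results of this kind for general methods. These are the closest lower bounds known to us. They concern degenerate SDEs on unbounded spaces. In our example the domain is bounded, every derivative of the data is bounded, and the dynamics may be deterministic.

### 1.2 Contributions and overview

We answer both questions in the negative and determine the critical power of the friction. Table 1.1 summarizes the results for smooth compactly supported data at time one.

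*Table 1.1. Here $\delta>0$ is arbitrary. The first two rows concern one smooth convex planar domain and generic data.*

| Friction | Methods | Weak error |
|---|---|---|
| $0\le\gamma\le h^{2+\delta}$ | schemes of [12] | no positive order, for one smooth potential (Theorem 3.1) |
| $\gamma=0$ | any method using finitely many evaluations of $U$ | no positive order, for a smooth potential depending on the method (Theorem 3.2) |
| $h^{2-\delta}\le\gamma\le1$ | schemes of [12], Gaussian increments | positive order, for all smooth bounded domains and smooth potentials (Theorem 3.3) |

In particular, the constant in a general second-order bound cannot be $O(\gamma^{-\kappa})$ with $\kappa<1$ (Corollary 3.1).

Sensitive dependence on initial data does not by itself produce a weak error, since mixing can hide a perturbation from smooth observables. We therefore build a short convex arc along which a beam of nearly grazing trajectories is first mixed and then unmixed. The arc applies the baker's map $k$ times, rotates phase space by a quarter turn, and applies the baker's map $k$ more times. A deflection of size $2^{-k}$ in the middle emerges as a displacement of order one, in units of the beam. We choose $k$ so that the error of one numerical collision is such a deflection.

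The proofs borrow several ideas. Control of billiard jets by boundary perturbations appears in [2, 4]; see also [7]. Lemma 4.1 is a version which is uniform in the grazing angle. Realizing digit shifts by mirrors goes back to Moore [15]. Irregular grazing motion in convex billiards is known from [10, 14]. The upper bound uses a coupling by change of measure, as in [1, 8].

Section 2 contains background material, Section 3 the methods and theorems, and Section 4 the proofs.

## 2 Preliminaries

**Notation.** We write $Z=(Q,P)$. We fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $(-1,1)$. The probability density $f=\chi/\int\chi$ satisfies $f\le1$.

**Assumption 2.1.** The domain $G$ is bounded with $C^\infty$ boundary, $U\in C^\infty(\bar G)$, and $0\le\gamma\le1$. The initial state has a density $\rho$ and is independent of the noise.

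We use the following standard facts.

* For almost every initial state, the solution of (ECLD) almost surely has finitely many collisions in $[0,1]$, all transversal. See [13] for $\gamma=0$, and [3] together with Girsanov's theorem for $\gamma>0$. The solution is thus a measurable, non-anticipating function of $(Z(0),W)$.
* For $\gamma=0$ the flow preserves Lebesgue measure. For $\gamma>0$ the Gibbs density $\rho_\infty\propto e^{-U(q)-|p|^2/2}$ is invariant [12, Section 2.2].
* Reflection in a plane curve preserves the standard area form on oriented lines [18].

For $d=2$, let $\mathcal F$ be the space of smooth functions on $\mathbb R^4$ supported in $\bar G\times\{|p|\le1\}$, with the $C^\infty$ topology. These functions vanish to infinite order at the wall, so they are compatible with specular reflection. The set of data

$$
\mathcal X=\Big\{(\rho,\varphi)\in\mathcal F\times\mathcal F:\ \rho\ge0,\ \int\rho=1\Big\}
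$$

is a complete metric space. A property holds for *generic* data if it holds on a countable intersection of dense open subsets of $\mathcal X$.

## 3 Numerical methods

### 3.1 Euler-type and splitting schemes

Let $h=1/N$. The elementary updates of duration $t$ are:

* A$_c$: the exact billiard flow, including multiple collisions;
* B: $p\mapsto p-t\nabla U(q)$;
* O: $p\mapsto e^{-\gamma t}p+\sqrt{1-e^{-2\gamma t}}\,\xi$;
* P: $p\mapsto p-t\nabla U(q)-\gamma tp+\sigma\sqrt t\,\xi$.

All components of all the vectors $\xi$ are i.i.d. with mean zero and variance one. We consider the eight schemes of [12]. These are [PA$_c$], [A$_c$P], and the six symmetric compositions of A$_c$, B and O, such as [OBA$_c$BO], with durations $\frac h2,\frac h2,h,\frac h2,\frac h2$. At $\gamma=0$ the six compositions reduce to the Störmer–Verlet methods [BA$_c$B] and [A$_c$BA$_c$].

Let time advance only during A$_c$. Then the exact solution and all eight schemes have the form

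$$
dQ=P\,dt,\qquad dP=-\nabla U(Q)\,\lambda(dt)+d\Theta+d\mathcal R, \tag{3.1}
$$

where $\Theta$ collects the friction and noise increments and $\Theta(0)=0$. For the exact solution $\lambda$ is Lebesgue measure. For a scheme, $\lambda$ has mass $h$ at each of the *kick times* in $(0,1)$, which form a grid of spacing $h$.

We write $Z^h$ for the numerical path and set

$$
e_{h,\gamma}(\rho,\varphi)=\mathbb E\varphi(Z^h(1))-\mathbb E\varphi(Z(1)).
$$

**Theorem 3.1.** *There are a bounded convex domain $G\subset\mathbb R^2$ with $C^\infty$ boundary and a potential $U\in C^\infty(\bar G)$ with the following property. Fix one of the eight schemes, a number $\delta>0$, and frictions $0\le\gamma(h)\le h^{2+\delta}$. Then, for generic $(\rho,\varphi)\in\mathcal X$,*

$$
\limsup_{h\to0}\,h^{-r}\,|e_{h,\gamma(h)}(\rho,\varphi)|=\infty\qquad\text{for every }r>0 .
$$

The choice $\gamma(h)=0$ is Hamiltonian dynamics with a smooth random initial condition.

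### 3.2 Other integrators

By an *evaluation method* we mean a sequence of measurable algorithms indexed by $N$. The $N$th algorithm receives the initial state and an independent random seed. It evaluates $U$ and all its derivatives at no more than $N$ adaptively chosen points, and returns a state $Z_N$. It may use complete knowledge of $G$ and unlimited computation. This covers high-order, variable-step and collision-detecting methods with a budget of $N$ evaluations.

**Theorem 3.2.** *Let $G$ be the domain of Theorem 3.1 and let $\gamma=0$. For every evaluation method there is $U\in C^\infty(\bar G)$ such that, for generic $(\rho,\varphi)\in\mathcal X$,*

$$
\limsup_{N\to\infty}N^r\,|\mathbb E\varphi(Z_N)-\mathbb E\varphi(Z(1))|=\infty\qquad\text{for every }r>0 .
$$

### 3.3 The critical friction

The next bound needs neither convexity nor any regularity of the Kolmogorov equation. We have not optimized its exponent.

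**Theorem 3.3.** *Let Assumption 2.1 hold, in any dimension. Let $\rho$ be bounded with bounded support, and let $\varphi$ be bounded and Lipschitz. For each of the eight schemes with Gaussian $\xi$,*

$$
|e_{h,\gamma}(\rho,\varphi)|\le C\,(h^2/\gamma)^{1/400},\qquad 0<\gamma\le1,
$$

*where $C$ is independent of $h$ and $\gamma$.*

**Corollary 3.1.** *Take $G$ and $U$ from Theorem 3.1, and Gaussian $\xi$. There is one pair $(\rho,\varphi)\in\mathcal X$ for which the following holds for all eight schemes. If $r>0$ and*

$$
|e_{h,\gamma}(\rho,\varphi)|\le C\gamma^{-\kappa}h^r\qquad\text{for all }0<\gamma\le1,\ h\le h_0,
$$

*with $C$ and $h_0$ independent of $\gamma$, then $\kappa\ge r/2$.*

Theorem 3.3 attains $\kappa=r/2$ at $r=1/200$.

## 4 Proofs

Sections 4.1 and 4.2 construct the domain. Sections 4.3–4.5 prove the three theorems.

### 4.1 Convex mirrors at grazing incidence

Let $V_0,V_1,\dots$ be the vertices of a polygonal line with unit sides which turns left by a small angle $2a$ at each vertex. Side $i$ is $V_iV_{i+1}$. The vertices lie on a circle. At each vertex we use the Cartesian frame given by the forward tangent and the inward normal of this circle.

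A *mirror* with profile $g$ is the graph of $u\mapsto ag(u)$ in this frame. The circle has a profile $g_a$, which tends to $u^2$ in $C^\infty[-\frac14,\frac14]$ as $a\to0$.

Fix a side and one of its endpoints. An oriented line has coordinates $(x,y)$ if it makes the angle $ay$ with the side and passes at signed distance $ax$ to the left of the endpoint. Changing from the initial to the final endpoint gives the map

$$
\mathsf T_a(x,y)=\big(x+a^{-1}\sin(ay),\,y\big).
$$

Reflection in a mirror sends incoming coordinates $(x,y)$ to outgoing coordinates $(x',y')=\mathsf M_g(x,y)$. If the point of impact is $(u,ag(u))$, then

$$
\begin{aligned}
x&=u\,a^{-1}\sin\big(a(1-y)\big)+g(u)\cos\big(a(1-y)\big),\\
y'&=-y+2a^{-1}\arctan\big(ag'(u)\big),\\
x'&=-u\,a^{-1}\sin\big(a(1+y')\big)+g(u)\cos\big(a(1+y')\big).
\end{aligned}\tag{4.1}
$$

For a smooth $g$ with $g(0)=g'(0)=0$, these equations define $\mathsf M_g$ near the origin, smoothly in $a\in[0,1]$. Both $\mathsf T_a$ and $\mathsf M_g$ preserve area. The linear part of $\mathsf M_g$ is

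$$
(x,y)\mapsto-(x,y-cx),\qquad c=\frac{2a\,g''(0)}{\sin a}.
$$

A flat mirror, $g=0$, acts exactly as $-I$.

**Lemma 4.1.** *Let $A\in SL_2(\mathbb R)$ and let $K\ge1$ be an integer. There are polynomials $g_1,\dots,g_{n'}$, with coefficients smooth in $a\in[0,1]$, such that $g_i(0)=g_i'(0)=0$, $g_i''(0)>0$, and*

$$
\mathsf F_a=\mathsf T_a\circ\mathsf M_{g_{n'}}\circ\mathsf T_a\circ\cdots\circ\mathsf M_{g_1}\circ\mathsf T_a
$$

*satisfies $\mathsf F_a(z)=Az+O(|z|^{K+1})$, uniformly in $a$.*

We call such a sequence of mirrors a *relay* with matrix $A$.

*Proof.* The linear part of $\mathsf M_g\circ\mathsf T_a$ is

$$
L_c=-\begin{pmatrix}1&1\\-c&1-c\end{pmatrix},\qquad \operatorname{tr}L_c=c-2 .
$$

Choose an odd $n_0\ge K+2$ and put $c_0=2+2\cos(2\pi/n_0)>0$. Then $L_{c_0}$ is conjugate to a rotation of order $n_0$. For $1\le i\le n_0$, let $l_i(z)$ be the first coordinate of $L_{c_0}^iz$. Since $n_0$ is odd, these linear forms are pairwise non-proportional. By the Vandermonde determinant, $l_1^{j},\dots,l_{j+1}^{j}$ form a basis of the homogeneous polynomials of degree $j$, for each $j\le K+1$.

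The product $L_{c_{n_0}}\cdots L_{c_1}$ equals $I$ when all $c_i=c_0$. Its derivative in $c_i$ at this point is the Hamiltonian matrix of $l_i^2/2$. These matrices span $\mathfrak{sl}_2$. Hence the semigroup generated by the $L_c$ with $c>0$ contains a neighbourhood of $I$. As $SL_2(\mathbb R)$ is connected, the semigroup is the whole group.

We can therefore choose $c_i>0$, independent of $a$, so that $\mathsf F_a$ has linear part $A$. Prepending a block whose product is $I$, we may assume that $c_1=\dots=c_{n_0}=c_0$.

Suppose now that $A^{-1}\mathsf F_a(z)=z+f_j(z)+O(|z|^{j+1})$, where $f_j$ is homogeneous of degree $j$ and $2\le j\le K$. Area preservation gives $\operatorname{div}f_j=0$. So $f_j$ has a homogeneous Hamiltonian $H$ of degree $j+1$.

Add $t_iu^{j+1}$ to $g_i$, for $i\le j+2$. By (4.1), modulo terms of order $j+1$, this leaves $x'$ unchanged and adds $2(j+1)t_i(ax/\sin a)^j$ to $y'$. It therefore adds a nonzero multiple of $t_il_i^{j+1}$ to $H$ and does not affect lower orders. There is a unique choice of the $t_i$ which cancels $H$, and it is smooth in $a$. Induction on $j$ completes the proof. ∎

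The nonlinearity will come from rounded corners. Let $\eta>0$ be small and use the coordinates $(X,Y)=(x,y)/\eta$. Fix a smooth even convex function $\varsigma$ with $\varsigma(u)=|u|$ for $|u|\ge1$. A *corner* is the mirror with profile

$$
g(u)=\frac{\tan(a\eta/2)}{a}\,\frac{\eta^2}{4}\,\varsigma\Big(\frac{4u}{\eta^2}\Big).
$$

For small $\eta$, a line with bounded $(X,Y)$ and $|X|\ge\eta/2$ hits the straight part of the corner on which $\operatorname{sgn}u=\operatorname{sgn}X$. This part lies on a line through the vertex. Thus the corner acts on such lines exactly as $-\mathsf C$, where

$$
\mathsf C(X,Y)=(X,\,Y-\operatorname{sgn}X).
$$

Put $J(X,Y)=(Y,-X)$ and $A_0(X,Y)=(Y/2,-2X)$. For $|Y|<1$ and $X\neq0$,

$$
\mathcal B(X,Y):=J^{-1}\mathsf CA_0\mathsf C(X,Y)=\Big(2X-\operatorname{sgn}X,\ \frac{Y-\operatorname{sgn}X}2\Big). \tag{4.2}
$$

This is a baker's map of the square $(-1,1)^2$. Write $X_0=\sum_{l\ge1}\epsilon_l2^{-l}$ with digits $\epsilon_l=\pm1$, excluding dyadic rationals, and put

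$$
\alpha_i=\sum_{l\ge1}\epsilon_{i+l}2^{-l},\qquad \beta_i(Y)=2^{-i}Y-\sum_{l=1}^i\epsilon_l2^{l-i-1}.
$$

Given $k$, let $\tilde\alpha_i$ be $\alpha_i$ with the digits $\epsilon_{k+1},\epsilon_{k+2},\dots$ negated. Call $X_0$ *regular* if

$$
|\alpha_{i-1}|,\ |\tilde\alpha_{i-1}|,\ |\beta_i(Y)|\ \ge\ \eta\qquad\text{for all }1\le i\le k,\ |Y|\le\tfrac12 .
$$

**Lemma 4.2.** *For $|Y|\le\frac12$ and $0\le i\le k$,*

$$
\mathcal B^i(X_0,Y)=(\alpha_i,\beta_i(Y)),\qquad \mathcal B^{k-i}J\mathcal B^k(X_0,Y)=(\beta_i(Y),\tilde\alpha_i). \tag{4.3}
$$

*If $X_0$ is regular, every application of $\mathsf C$ along this orbit occurs at a point with $|X|\ge\eta$. A uniformly distributed $X_0$ is regular with probability at least $1-6k\eta$.*

*Proof.* We have $\operatorname{sgn}\alpha_{i-1}=\epsilon_i$ and $\beta_i=(\beta_{i-1}-\epsilon_i)/2$, so $\operatorname{sgn}\beta_i=-\epsilon_i$. Also $\tilde\alpha_k=-\alpha_k$, and $\tilde\alpha_{i-1}=(\tilde\alpha_i+\epsilon_i)/2$ for $i\le k$. Induction gives (4.3).

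In (4.2), the two values of $X$ seen by $\mathsf C$ are the first coordinate of the input and the second coordinate of the output. This proves the second assertion.

If $X_0$ is uniform, so are $\alpha_i$ and $\tilde\alpha_i$. Moreover, $\beta_i(0)$ is uniform on the odd multiples of $2^{-i}$ in $(-1,1)$, and $|\beta_i(Y)|\ge|\beta_i(0)|/2$. For each $i$, the three conditions therefore fail with probabilities at most $\eta$, $\eta$ and $4\eta$. ∎

Note that $\beta_k(Y)+2^{-k}s=\beta_k(Y+s)$ and $\beta_0(Y)=Y$. A deflection by $2^{-k}s$ after the first $k$ applications thus moves the final first coordinate by $s$.

### 4.2 Construction of the domain

Fix an integer $m\ge10$, and let $\eta\to0$ through powers of $\frac12$. Until the end of Section 4.4, $O(\cdot)$ and $o(\cdot)$ refer to this limit, with constants that may depend on $m$. Set

$$
a=\eta^{4m},\qquad h=a^{m^2},\qquad 2^{-k}=a^{3m}h,\qquad K=4m(m^2+3m+1). \tag{4.4}
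$$

Then $\eta^K=a2^{-k}$, and $K$ does not depend on $\eta$.

**The arc.** Place the following special mirrors at vertices, in this order: a flat mirror, $2k$ corners, a flat mirror, $2k$ corners, a flat mirror. Denote the vertex of the middle flat mirror by $V_*$. Between consecutive special mirrors insert a relay of order $K$.

The *ideal dynamics* replaces each relay by its matrix and each corner by $-\mathsf C$. By (4.2), we can choose the matrices from a fixed finite set so that the ideal dynamics applies $\mathcal B$ $k$ times before arriving at $V_*$, and afterwards applies $J$ followed by $k$ further applications of $\mathcal B$. The relays absorb the minus signs. Number the sides $0,\dots,n$. Then $n=O(k)=O(\log(1/\eta))$.

We join each profile $g$ to the circle as follows. Take a small $r_0>0$, depending only on $m$. Let $\hat g$ agree with $g$ near $0$ and satisfy

$$
\hat g''=\chi(u/r_0)\,g''+\big(1-\chi(u/r_0)\big)\,g_a'' .
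$$

Then $\hat g$ is convex. On each side of $[-r_0,r_0]$, the difference $\hat g-g_a$ is affine with coefficients $O(r_0+\eta)$. Hence $g_a+\chi(5u)(\hat g-g_a)$ is convex if $r_0$ and $\eta$ are small. It equals $g$ for $|u|\le r_0/2$ and $g_a$ for $|u|\ge\frac15$.

Cut the resulting curve at distance $r_0/4$ beyond the first and last vertices, and **scale the plane by the factor $\eta$**. This gives a smooth convex arc $\Gamma_m$ which is straight near its ends. Its length is $O(n\eta)$ and its total curvature is $O(na)$. The $j$th derivative of each scaled mirror is $O(a\eta^{4-3j})$ for $j\ge2$. Thus the curvature of $\Gamma_m$ has $C^m$ norm $O(\eta^{m-2})$.

**Coordinates and data.** Define a speed, a unit of transverse momentum and a noise tolerance by

$$
v=n\eta,\qquad \omega=va\eta\in[a^2,a],\qquad \zeta=a2^{-k}\omega .
$$

We describe a state $(q,p)$ near side $i$ by the coordinates $(X,Y)$ of the line through $q$ with direction $p$, together with

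$$
S=\frac{(q-V_i)\cdot p}{\eta|p|},\qquad R=\frac{|p|-v}{v\eta}.
$$

After scaling, this line makes the angle $a\eta Y$ with the side and has signed distance $a\eta^2X$ from the reference endpoint. On a side next to a special mirror, we take the vertex of that mirror as reference. Lebesgue measure is

$$
dq\,dp=a^2\eta^5v^2(1+\eta R)\,dX\,dY\,dS\,dR. \tag{4.5}
$$

Put $b=10^{-6}$. Let $\rho_m$ be the density of the law on side $0$ whose coordinates $(X_0,Y_0,S_0,R_0)$ have density

$$
\frac{10}{b}\,f(X)\,f(Y/b)\,f(10S-5)\,f(R).
$$

On side $n$ put

$$
\varphi_m=\chi\big(X/(4b)\big)\,\chi(Y/4)\,\chi\big(\tfrac52(S-\tfrac12)\big)\,\chi(R/4),
$$

and extend it by zero. Each derivative in $(q,p)$ costs a factor $O(a^{-2})$, and $a^2\eta^5v^2\ge a^3$. For small $\eta$, therefore,

$$
\|\rho_m\|_{C^j}+\|\varphi_m\|_{C^j}\le a^{-2j-4},\qquad j\le m. \tag{4.6}
$$

Let $(q_1,q_2)$ be the Cartesian frame at $V_*$. A *local potential* is a smooth function $U_m$ such that

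$$
\operatorname{supp}U_m\subset\{|q_1|\le\eta/4,\ |q_2|\le\eta\},\qquad |\nabla U_m|\le a\omega,\qquad \|U_m\|_{C^m}\le a .
$$

**The domain.** For each $m$ choose $\eta=\eta_m$ so small that the estimates of Sections 4.2–4.4 hold. We also require that $a$, the length of $\Gamma_m$, its total curvature, and the $C^m$ norm of its curvature are all at most $2^{-m}$. Write $a_m$ and $h_m$ for the values in (4.4).

Join $\Gamma_{10},\Gamma_{11},\dots$ end to end with matching tangents. The curvature is smooth and nonnegative, and all its derivatives tend to zero at the limiting endpoint. The curve is the graph of a smooth convex function with small slope, which extends smoothly by straight segments. Complete it to a smooth closed convex curve, and let $G$ be the interior. Then $(\rho_m,\varphi_m)\in\mathcal X$.

We use potentials $U=\sum_mU_m$, where each $U_m$ is a local potential. The sum converges in every $C^j$, and $|\nabla U|\le1$. Each $U_m$ is supported in the open vertical strip over $\Gamma_m$, so $U=U_m$ on the convex hull of $\Gamma_m$.

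The estimates for a given $m$ use the rest of $G$ and $U$ only through smoothness, convexity and the bound $|\nabla U|\le1$. The choice of the $\eta_m$ is therefore not circular.

Write $V_*=V_{i_*}$, $t_-=(i_*-1)/n$ and $t_+=i_*/n$.

**Lemma 4.3.** *Consider an exact or numerical path (3.1) starting in $\operatorname{supp}\rho_m$, with $X_0$ regular and $\sup|\Theta|\le\zeta$.*

*(i) At time $t_-$ the path is on the side ending at $V_*$, with*

$$
X=\alpha_k+O(a),\quad Y=\beta_k(Y_0)+O(a2^{-k}),\quad S=S_0+o(1),\quad R=R_0+o(1).
$$

*During $[t_-,t_+]$ its coordinates $(X,Y)$ stay bounded, and it has exactly one collision, on the flat part of the mirror at $V_*$.*

*(ii) Define the deflection $s$ by $-Y(t_+)=Y(t_-)+2^{-k}s$. If $|s|\le\frac13$, then at time $1$ the path is on side $n$, with*

$$
X=Y_0+s+O(a),\quad |Y|\le1+o(1),\quad S=S_0+o(1),\quad R=R_0+o(1).
$$

*Proof.* A line with bounded $(X,Y)$ crosses $\Gamma_m$ transversally within $O(\eta^2)$ of each endpoint of the side. By convexity it meets $\partial G$ nowhere else.

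Suppose that the momentum changes by at most $\mu$ during a flight along one side. We may take $\mu=2\zeta$ where the force vanishes, and $\mu=2\zeta+a\omega$ in general. The flight lasts $O(\eta/v)$. So the direction of the current line changes by $O(\mu/v)$, and its distance from the vertex changes by $O(\mu\eta/v)$. In other words,

$$
(X,Y)\text{ changes by }O(\mu/\omega)\text{ during the flight.} \tag{4.7}
$$

A path can reach the wall only with an outward or tangential velocity. The flight therefore ends at the forward crossing point of the current line, where (4.1) applies exactly.

As long as $(X,Y)$ stays bounded, the path thus visits the mirrors in order and remains in the convex hull of $\Gamma_m$. Each flight changes $R$ by $O(a^2)$, and each complete flight lasts $(1+O(\eta))/n$. At time $i/n$ the path is therefore on side $i$, with $S=S_0+O(n\eta)$ and $R=R_0+o(1)$. Since $|S_0-\frac12|\le\frac1{10}$, the force acts only during $(t_-,t_+)$.

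Outside this interval, Lemma 4.1 and (4.7) show that each relay acts as its matrix up to an error $O(\eta^K+\zeta/\omega)=O(a2^{-k})$.

Compare the path with the ideal orbit of $(X_0,Y_0)$. While their difference at the corners is less than $\eta/2$, regularity ensures that both hit the same straight part of each corner. One application of $\mathcal B$ then multiplies the difference by $\operatorname{diag}(2,\frac12)$ and adds $O(a2^{-k})$. After at most $k$ applications, the two components of the difference are $O(a)$ and $O(a2^{-k})$. Since $a=o(\eta)$, the induction closes. Together with (4.7) on the two sides next to $V_*$, this proves (i).

By (4.7) and the definition of $s$, the coordinates at time $t_+$ are

$$
-\big(\alpha_k+O(a),\ \beta_k(Y_0+s)+O(a2^{-k})\big).
$$

The map $J$ moves the larger error into the contracting coordinate. Since $|Y_0+s|\le\frac12$, we can repeat the induction along the second half of the ideal orbit of $(X_0,Y_0+s)$. The difference remains $O(a)$, and (4.3) gives (ii). ∎

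### 4.3 Proof of Theorem 3.1

Take

$$
U_m(q)=\chi(q_1/\eta^{3/2})\,\Phi(q_2),\qquad \Phi(z)=Fz\,\chi\big(z/(a\eta^2)\big),\qquad F=\tfrac14a^{3m}\omega .
$$

Its gradient is $O(F)$ and its $C^m$ norm is $O(Fa^{-2m})=O(a^m)$, so it is a local potential. Note that

$$
Fh=\tfrac14\,2^{-k}\omega,\qquad \zeta=4aFh,\qquad F=o(va),\qquad h=o(Fva). \tag{4.8}
$$

Lines with bounded $(X,Y)$ meet the layer $0\le q_2\le a\eta^2$ only where $q_1=O(\eta^2)$. The paths in Lemma 4.3 therefore feel only the potential $\Phi(q_2)$.

**Lemma 4.4.** *In the setting of Lemma 4.3, an exact path has $s=o(1)$. A numerical path has*

$$
s=\tfrac14(2\theta-1)+o(1),
$$

*where $\theta h$ is the time from the preceding kick to the collision near $V_*$.*

*Proof.* Let $\tau$ be the time of this collision. Unfold the path by setting $z(t)=\operatorname{sgn}(t-\tau)\,Q_2(t)$ and $\Psi(z)=\Phi(|z|)$. On $[t_-,t_+]$ we then have

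$$
\dot z=\pi+O(\zeta),\qquad d\pi=-\Psi'(z)\,\lambda(dt),\qquad \pi(t_-)=\dot z(t_-),
$$

and $\pi=va(1+o(1))$. Square brackets denote increments over $[t_-,t_+]$. Near both endpoints, $z$ lies outside the support of $\Psi$.

For an exact path, $\frac12[\pi^2]=-\int\Psi'(z)\dot z\,dt+O(F\zeta)=O(F\zeta)$. Hence $[\pi]=o(Fh)$.

For a numerical path, let $t_j$ be the kick times and $z_j=z(t_j)$. Summation by parts gives

$$
\begin{aligned}
\tfrac12[\pi^2]&=-\sum_jh\,\Psi'(z_j)\,\frac{\pi(t_j-)+\pi(t_j+)}2\\
&=\sum_j\Big(\Psi(z_{j+1})-\Psi(z_j)-\frac{\Psi'(z_j)+\Psi'(z_{j+1})}2\,(z_{j+1}-z_j)\Big)+O(F\zeta),
\end{aligned}
$$

where we added a telescoping sum equal to zero. Each step without a collision contributes a trapezoidal error $O(h^3)$. In the collision step $\Psi(z)=F|z|$, so this step contributes

$$
F(z_j+z_{j+1})=Fh\,va\,(1-2\theta+o(1)).
$$

By (4.8), $[\pi]=Fh(1-2\theta+o(1))$.

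In both cases the tangential momentum is $v(1+o(1))$ and changes by $O(\zeta)$. The angle between the path and the flat wall therefore increases by $([\pi]+o(Fh))/v$. This angle is $a(1-\eta Y(t_-))$ at time $t_-$ and $a(1+\eta Y(t_+))$ at time $t_+$. Thus $-2^{-k}\omega s=[\pi]+o(Fh)$, and (4.8) gives the result. ∎

**Lemma 4.5.** *If $\eta$ is small enough, then $|e_{h,\gamma}(\rho_m,\varphi_m)|\ge\frac12$ for every scheme and all $0\le\gamma\le h^{2+7/m}$, with $h$ as in (4.4).*

*Proof.* Reflections preserve $|P|$, and $|\nabla U|\le1$. Hence $\mathbb E|P|^2$ is bounded on $[0,1]$, for the exact solution and for the schemes. Doob's inequality gives $\mathbb E\sup|\Theta|^2=O(\gamma)$. Since $\zeta\ge a^{3m+3}h$ and $\gamma\le a^{7m}h^2$,

$$
\mathbb P(\sup|\Theta|>\zeta)=O(a^{m-6}).
$$

Also, $X_0$ is regular with probability at least $1-12k\eta$. The hypotheses of Lemma 4.3 thus hold with probability $1-o(1)$, and we consider only paths which satisfy them.

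For exact paths, Lemmas 4.3 and 4.4 give $|X(1)|\le b+o(1)$, so $\varphi_m(Z(1))=1$. For numerical paths with $|s|>6b$, they give $|X(1)|\ge4b$, so $\varphi_m(Z^h(1))=0$. It remains to show that $|s|\le6b$ is unlikely for a numerical path.

Let $\bar z$ solve $\ddot{\bar z}=-\Phi'(\bar z)$, without a wall, with initial data $(Q_2,P_2)(t_-)$. Let $\bar\tau$ be its zero. For $t\le\tau$,

$$
Q_2(t)=Q_2(t_-)+(t-t_-)P_2(t_-)-\int_{t_-}^t(t-u)\,\Phi'(Q_2(u))\,\lambda(du)+O(\zeta).
$$

The function $\bar z$ satisfies the same equation with error $O(h^2)$. Indeed, $u\mapsto(t-u)_+\Phi'(\bar z(u))$ vanishes near $t_-$ and has a derivative of uniformly bounded variation, so its Riemann sum has error $O(h^2)$. Gronwall's lemma gives $Q_2-\bar z=O(h^2+\zeta)$. Since $\dot{\bar z}=-va(1+o(1))$, it follows that $\tau=\bar\tau+o(h)$.

Changing $S$ at time $t_-$, with $(X,Y,R)$ fixed, moves the state along its own line outside the layer. Hence

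$$
\bar\tau=\tau_0(X,Y,R)-\frac{S}{n(1+\eta R)}
$$

for some function $\tau_0$. If $|s|\le6b$, the state at time $t_-$ therefore lies in the deterministic set defined by the following conditions:

* $|X|\le2$ and $|R|\le2$;
* $Y$ is within $2b\,2^{-k}$ of an odd multiple of $2^{-k}$ in $(-1,1)$;
* $|S-\frac12|\le\frac15$, and $\bar\tau$ is within $13bh$ of a midpoint between kick times.

The allowed values of $Y$ have measure $4b$. For fixed $(X,Y,R)$, the allowed values of $S$ have measure at most $11b$, because $nh\to0$. The set thus has coordinate volume at most $704b^2$.

Condition on all the vectors $\xi$. The map from the initial state to the state at time $t_-$ is a composition of measure-preserving bijections and affine maps of the momentum, with total Jacobian $1-O(\gamma)$. By (4.5), the coordinate density at time $t_-$ is at most $20/b$. The probability in question is therefore at most $14080\,b<0.02$.

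We conclude that $\mathbb E\varphi_m(Z(1))\ge1-o(1)$ and $\mathbb E\varphi_m(Z^h(1))\le0.02+o(1)$. ∎

We pass to fixed data by the classical argument of condensation of singularities.

**Lemma 4.6.** *Let $E_m$ be continuous bilinear forms on $\mathcal F\times\mathcal F$, indexed by an infinite set of integers $m\ge10$. Suppose that $|E_m(\rho_m,\varphi_m)|\ge\frac14$. Then $\sup_ma_m^{-\sqrt m}|E_m(\rho,\varphi)|=\infty$ for generic $(\rho,\varphi)\in\mathcal X$.*

*Proof.* For $\Lambda\in\mathbb N$, the set $\mathcal X_\Lambda$ on which the supremum is at most $\Lambda$ is closed. Suppose that it contains a $C^j$ neighbourhood of some $(\rho,\varphi)$ in $\mathcal X$. Put

$$
t=a_m^{2j+5},\qquad \rho'=(1-t)\rho+t\rho_m,\qquad \varphi'=\varphi+t\varphi_m .
$$

By (4.6), all four pairs in $\{\rho,\rho'\}\times\{\varphi,\varphi'\}$ belong to $\mathcal X_\Lambda$ when $m$ is large. Bilinearity gives

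$$
t^2E_m(\rho_m,\varphi_m)=E_m(\rho',\varphi')-E_m(\rho',\varphi)-(1-t)\big(E_m(\rho,\varphi')-E_m(\rho,\varphi)\big).
$$

Hence $a_m^{4j+10}\le16\Lambda\,a_m^{\sqrt m}$, which is false for large $m$. So every $\mathcal X_\Lambda$ is nowhere dense. ∎

**Proof of Theorem 3.1.** The weak error extends to a bilinear form bounded by $2\|\rho\|_{L^1}\|\varphi\|_\infty$. For $m\ge\max(10,7/\delta)$, Lemma 4.5 shows that $E_m=e_{h_m,\gamma(h_m)}$ satisfies the hypothesis of Lemma 4.6. For every $r>0$ and all large $m$ we have $h_m^{-r}=a_m^{-rm^2}\ge a_m^{-\sqrt m}$. This proves the theorem. ∎

**Proof of Corollary 3.1.** By Baire's theorem, one pair satisfies the conclusion of Theorem 3.1 for all eight schemes and all the choices $\gamma(h)=h^{2+1/i}$, $i\in\mathbb N$. If $\kappa<r/2$, the assumed bound gives the positive order $r-\kappa(2+1/i)$ for large $i$. This is a contradiction. ∎

### 4.4 Proof of Theorem 3.2

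We now deflect the beam by a thin potential which the method is unlikely to find. Divide $[-\eta/4,-\eta/8]$ into $a^{-m}$ intervals with centres $c_l$ and half-width $\varrho=\eta a^m/16\ge a^{m+1}$. In the frame at $V_*$, put

$$
U_{m,l}(q)=\frac{2^{-k}\omega v}{4\varrho}\,q_2\,\chi(q_2/\eta)\,f\Big(\frac{q_1-c_l}{\varrho}\Big).
$$

The gradient is $O(2^{-k}\omega\varrho^{-2})=o(a\omega)$. The $C^m$ norm is $O(2^{-k}\varrho^{-m-1})=O(a^{m-1})$. So each $U_{m,l}$ is a local potential.

Let $\gamma=0$ and consider an exact path as in Lemma 4.3. If $U_m=0$, then $s=0$.

If $U_m=U_{m,l}$, the path crosses the strip $|q_1-c_l|<\varrho$ once, with $P_1=v(1+o(1))$ and $\chi(Q_2/\eta)=1$. During the crossing, $P_2$ changes by $-\frac142^{-k}\omega(1+o(1))$. By conservation of energy, the speed is the same before and after. Hence $s=-\frac14+o(1)$.

For small $\eta$, Lemmas 4.2 and 4.3 now give, with initial density $\rho_m$,

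$$
\mathbb E\varphi_m(Z(1))\ge0.9\ \text{ if }U_m=0,\qquad \mathbb E\varphi_m(Z(1))\le0.1\ \text{ if }U_m=U_{m,l}. \tag{4.9}
$$

Put $N_m=a_m^{1-m}$, and let $E_m$ be the weak error of the $N_m$th algorithm. Fix all summands of $U$ except $U_m$, and run this algorithm with $U_m=0$ and initial density $\rho_m$.

The $a^{-m}$ open strips are disjoint, and the algorithm queries at most $N_m$ of them. So, for at least half of the indices $l$, it queries strip $l$ with probability at most $2a$. The function $U_{m,l}$ vanishes to infinite order outside that strip. For such $l$, replacing $0$ by $U_{m,l}$ therefore changes $\mathbb E\varphi_m(Z_{N_m})$ by at most $2a$. By (4.9), at least one of these two potentials gives

$$
|E_m(\rho_m,\varphi_m)|\ge\tfrac14 . \tag{4.10}
$$

Now choose the summands independently at random. Let $U_m=0$ with probability $\frac12$, and otherwise let $U_m=U_{m,l}$ with $l$ uniform. Conditioning on the other summands shows that (4.10) has probability at least $\frac14$ for each $m$. By the reverse Fatou lemma, some realization of $U$ satisfies (4.10) for infinitely many $m$. Lemma 4.6 completes the proof, since $N_m^r\ge a_m^{-\sqrt m}$ for large $m$. ∎

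### 4.5 Proof of Theorem 3.3

We show that, with high probability, a small change of the Wiener path makes the exact solution follow the numerical one. Constants in this section are independent of $h$ and $\gamma$. Extend $U$ to a smooth compactly supported function on $\mathbb R^d$.

Put $\Delta=(h^2/\gamma)^{1/100}$. We may assume that $\Delta$ is small, since $\varphi$ is bounded. Note that $h\le\min(1,\sigma)\Delta^{50}$. Divide $[0,1]$ into blocks $[T_i,T_{i+1}]$ made of whole steps, with lengths in $[\Delta,2\Delta]$.

Take each $\xi$ to be the normalized increment of $W$ over the corresponding step, or half-step if the step contains two O updates. Let $\Omega_0$ be the event that

$$
|W(t)-W(t')|\le|t-t'|^{0.45}\qquad\text{whenever }|t-t'|\le3\Delta .
$$

The Hölder seminorm of $W$ of exponent $0.49$ has all moments, so $\mathbb P(\Omega_0^c)\le C\Delta$.

Let $D\in C^2(\bar G)$ be positive in $G$ and equal to the distance from $\partial G$ near $\partial G$. Call a state

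* *good* if $|p|\le\Delta^{-0.1}$ and $D(q)\ge\Delta^{1.3}$;
* *very good* if $|p|\le\frac12\Delta^{-0.1}$ and $D(q)\ge2\Delta^{1.3}$.

**Lemma 4.7.** *Suppose that $\Omega_0$ holds and that $Z^h(T_i)$ is good. Let $\bar Z$ be the exact solution started from $Z^h(T_i)$ at time $T_i$. Then $\bar Z$ has at most one collision in the block, and any such collision is transversal. If $\bar Z(T_{i+1})$ is good, then*

$$
|Z^h(T_{i+1})-\bar Z(T_{i+1})|\le\sigma\Delta^7 .
$$

*Proof.* Consider a collision-free interval $[t',t]$ in the block on which $|P|\le2\Delta^{-0.1}$. There the scheme satisfies

$$
P(t)-P(t')=-\int_{t'}^t\big(\nabla U(Q)+\gamma P\big)\,du+\sigma\big(W(t)-W(t')\big)+O(\sigma\Delta^{20}). \tag{4.11}
$$

Indeed, the force and friction terms are Riemann sums, and within a step the state varies by $O(h\Delta^{-0.1}+\sigma h^{0.45})=O(\sigma\Delta^{20})$. Incomplete steps at the two ends contribute an error of the same size. The noise increments are $\sigma(1+O(h))$ times increments of $W$, with the same factor in every step. The exact solution satisfies (4.11) without an error term.

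It follows that both $P$ and $\nu=P\cdot\nabla D(Q)$ vary by $O(\Delta^{0.45})$ on such an interval. In particular, the bound on $|P|$ persists at least until a second collision. If neither path collides, Gronwall's lemma proves the claim.

Otherwise let $\tau$ be the first collision time of either path. Along that path $D$ falls from at least $\Delta^{1.3}$ to zero in time at most $2\Delta$. So the common initial value of $\nu$ is at most $-\frac13\Delta^{0.3}$. Each path therefore has $\nu\le-\frac14\Delta^{0.3}$ until its first collision, and $\nu\ge\frac15\Delta^{0.3}$ afterwards. Neither can collide twice.

Just before $\tau$, the states differ by $O(\sigma\Delta^{20})$, by Gronwall's lemma. The other path thus collides at a time $\tau'\le\tau+C\sigma\Delta^{19.7}$, unless the block ends first. In the latter case $D(\bar Q(T_{i+1}))=O(\Delta^{19.6})$, so $\bar Z(T_{i+1})$ is not good.

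During $[\tau,\tau']$ the positions move by $O(\sigma\Delta^{19.6})$, and the two collision normals differ by the same order. Apart from the reflections, (4.11) shows that the momenta change by $O(\sigma\Delta^8)$, because $0.45\times19.7>8$. So the states differ by $O(\sigma\Delta^8)$ just after $\tau'$. A second application of Gronwall's lemma finishes the proof. ∎

**Proof of Theorem 3.3.** We construct a solution $\tilde Z$ of (ECLD) with an additional adapted force $w$, starting from $\tilde Z(0)=Z^h(0)$. We set $w=0$ on the $i$th block unless

$$
\tilde Z(T_i)\text{ is very good}\quad\text{and}\quad|\tilde Z(T_i)-Z^h(T_i)|\le\sigma\Delta^7 . \tag{4.12}
$$

If (4.12) holds, then $Z^h(T_i)$ is good. Let $\psi$ be the cubic on $[T_i,T_i+\Delta^2]$ for which $(\psi,\dot\psi)$ goes from $\tilde Z(T_i)-Z^h(T_i)$ to zero. Extend it by zero to the rest of the block. With $\bar Z$ as in Lemma 4.7, put

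$$
w=\ddot\psi+\gamma\dot\psi+\nabla U(\bar Q+\psi)-\nabla U(\bar Q).
$$

Then $|\psi|\le C\sigma\Delta^7$ and $|w|\le C\sigma\Delta^3$.

On $\Omega_0$, both $\bar Q$ and $\bar Q+\psi$ stay away from the wall during $[T_i,T_i+\Delta^2]$. Substitution into the equation shows that $\tilde Z=\bar Z+(\psi,\dot\psi)$ on the block. In particular, $\tilde Z(T_{i+1})=\bar Z(T_{i+1})$. Lemma 4.7 and induction give $|\tilde Z(1)-Z^h(1)|\le\sigma\Delta^7$, provided that $\Omega_0$ holds and every $\tilde Z(T_i)$ is very good.

The process $\tilde Z$ is the solution of (ECLD) driven by $W+\sigma^{-1}\int w\,dt$. By Girsanov's theorem and Pinsker's inequality, its law is within $C\Delta^3$ of the law of $Z$ in total variation.

Since $\rho\le C\rho_\infty$, every $Z(t)$ has density at most $C\rho_\infty$. Each $Z(T_i)$ therefore fails to be very good with probability at most $C\Delta^{1.3}$. There are $O(\Delta^{-1})$ blocks, so

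$$
|e_{h,\gamma}(\rho,\varphi)|\le C\big(\sigma\Delta^7+\Delta^3+\Delta+\Delta^{0.3}\big)\le C\,(h^2/\gamma)^{1/400}.\qquad∎
$$

## 5 Conclusions

A random initial condition cannot in general replace the noise in collisional integrators, even when the domain is convex and all data are smooth. For Gaussian increments and $\gamma=h^\alpha$ with $\alpha\ge0$, the schemes of [12] have a positive finite-time weak order for all smooth problems with compactly supported data if $\alpha<2$. They can fail to have any order if $\alpha>2$.

These results do not contradict the theorems of [12], which keep $\gamma>0$ fixed, or the experiment there in a square. Our domain has a point where the curvature vanishes to infinite order, and the lower bounds are obtained along a very sparse sequence of step sizes. We do not determine the worst-case order for analytic or uniformly convex boundaries. It also remains open whether a bound $C\gamma^{-1}h^2$, the best second-order bound allowed by Corollary 3.1, holds in general.
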